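# How Long Must Rewards Be Withheld? Optimal Lock-Ups for Robust Fairness in Proof-of-Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (SIGMOD 2021) proposed to make Proof-of-Stake (PoS) fairer by withholding block rewards for a while before they count as stake. We ask how long the lock-up must be. We consider passive miners, a fixed block reward and stake-proportional elections. A rule may choose only *when* each reward takes effect, within $d$ blocks of its issue.

If the schedule is blind to who won, $(\varepsilon,\delta)$-fairness of the long-run reward requires $d=\Theta(\varepsilon^{-2})$ for fixed $\delta$. We find the blind rule of asymptotically least variance, and show that holding every reward for the full $d$ blocks is worse than releasing rewards periodically.

If the schedule may depend on the winners, $d=\Theta(\varepsilon^{-1})$ is necessary and sufficient. With two miners, the shortest lock-up for a miner with initial share $a$ is $(1+o(1))\frac{\ln(1/\delta)}{2a\varepsilon}$ as $\varepsilon\to0$. After a warm-up, the optimal rule delays a reward exactly when its winner is ahead of her initial share. For any fixed number of miners, the error of this rule, scaled by $d$, approaches a universal law with density proportional to $e^{-|y|_1}$.

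**Keywords:** Blockchain; Fairness; PoS; Reward withholding; Pólya urn

## 1 Introduction

### 1.1 Background

In PoS, a block reward becomes stake and improves its owner's chance of winning later blocks. Early luck therefore never washes out. Huang et al. [1] measure this effect by *robust fairness*: a miner with initial share $a$ should receive a fraction in $[(1-\varepsilon)a,(1+\varepsilon)a]$ of all rewards with probability at least $1-\delta$. They show that proportional elections alone need not achieve it.

One of their remedies is *reward withholding*, in which rewards take effect only at every thousandth block. This remedy changes neither the size nor the recipient of any reward, but miners must wait. It is supported in [1] by experiments. Naderi et al. [5] note that it comes without a proof and object to the wait. To our knowledge, nobody has asked how much waiting is necessary, or which release schedule uses it best.

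### 1.2 Contributions

We optimize over all schedules that delay no reward by more than $d$ blocks. Under the assumptions of Section 2, our contributions are as follows.

1. **Blind withholding.** Schedules that ignore the winners need $d=\Theta(\varepsilon^{-2})$. Their least variance is asymptotic to $\kappa\,a(1-a)/d$, where $\kappa\in(1.5,1.561)$ comes from a function of sieve theory. The periodic rule of [1] is asymptotically within 10% of this optimum.
2. **Selective withholding.** Schedules that look at the winners need only $d=\Theta(\varepsilon^{-1})$. We give an explicit guarantee for every number of miners and every block reward, and the sharp constant for two miners.
3. **A universal law.** We identify the joint limit law of all miners' errors under the selective rule. It depends on neither the initial stakes nor the fixed block reward.

### 1.3 Organizations

Section 2 gives the model. Sections 3 and 4 analyze blind and selective withholding. Section 5 discusses consequences and limitations, Section 6 reviews related work, and Section 7 concludes. The proofs are in Appendix A.

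## 2 Withholding Model

### 2.1 Assumption and Definition

We adopt the proportional model that [1] uses for ML-PoS and FSL-PoS, with the following assumptions.

1. There are $m\ge2$ miners with positive initial shares $a=(a_1,\dots,a_m)$ summing to $1$.
2. Every block pays $w>0$ to its proposer.
3. A proposer is elected with probability proportional to her active stake.
4. Miners keep their identities and do not trade, withdraw or top up.

Unless stated otherwise, $m$, $a$ and $w$ are fixed. Write $\alpha=\min_i a_i$ and $\sigma_i^2=a_i(1-a_i)$.

We measure stake in units of $w$. The initial supply is $N=1/w$, and the supply after $n$ blocks is $t_n=N+n$. Let $X_n\in\{e_1,\dots,e_m\}$ indicate the winner of block $n$. Let $W(n)=\sum_{j\le n}X_j$, with $W(n)=0$ for $n\le0$.

**Definition 2.1 (Withholding Rule).** A rule with *lock-up* $d$ chooses, after each block $n$, a vector $R(n)$ of released rewards. It may use the history and private randomness. Coordinatewise, $R(n)$ is nondecreasing in $n$ and
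$$W(n-d)\le R(n)\le W(n).$$
The winner of block $n+1$ is drawn from
$$p_n=\frac{Na+R(n)}{N+|R(n)|_1}.$$

A rule with lock-up $d$ is also a rule with any larger lock-up. Let $\lambda_n=W(n)/n$ and $\lambda=\lambda_\infty=\lim_n\lambda_n$. Following [1], a rule is *expectationally fair* if $\mathbb E\lambda=a$. It is *$(\varepsilon,\delta)$-fair* for miner $i$ if $\Pr[|\lambda_i-a_i|>\varepsilon a_i]\le\delta$.

### 2.2 Evolution of Shares

Let $Z_n=(Na+W(n))/t_n$ be the shares including pending rewards. Put
$$Q(n)=W(n)-R(n),\qquad u_n=|Q(n)|_1\,p_n-Q(n),\qquad \xi_{n+1}=X_{n+1}-p_n.$$

**Lemma 2.2.** *Under every rule, $p_n-Z_n=u_n/t_n$, $|u_{n,i}|\le d$, and*
$$Z_{n+1}-Z_n=\frac{u_n}{t_nt_{n+1}}+\frac{\xi_{n+1}}{t_{n+1}}.\tag{1}$$
*In each coordinate, the drift terms after block $k$ have total size at most $d/t_k$, and the martingale terms have total variance at most $1/t_k$. In particular, $\lambda=\lim_n Z_n$ exists almost surely.*

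## 3 Blind Withholding

A rule is *blind* if $R(n)=\sum_{j\le n}c_{j,n}X_j$, where the numbers $c_{j,n}\in[0,1]$ are fixed in advance, nondecreasing in $n$, and equal to $1$ for $n\ge j+d$. This covers vesting in instalments and release out of order. Three examples are:

- The *periodic* rule of [1] releases everything after each $(d+1)$-th block.
- The *rolling* rule holds every reward for exactly $d$ blocks, like a maturity period.
- The *batch-then-rolling* rule releases the first $d$ rewards together after block $d$, and holds every later reward for exactly $d$ blocks.

### 3.1 Robust Fairness for Blind Rules

**Theorem 3.1.** *Every blind rule is expectationally fair. For fixed $\delta\in(0,1)$, the least lock-up with which a blind rule is $(\varepsilon,\delta)$-fair for miner $i$ is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

### 3.2 The Best Blind Rule

Let $\operatorname{Ein}(x)=\int_0^x(1-e^{-v})\,dv/v$, and define
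$$q(s)=\int_0^\infty e^{-sx-\operatorname{Ein}(x)}\,dx,\qquad \kappa=1+\int_1^\infty q(s)^2\,ds.$$

**Theorem 3.2.** *We have $1.5<\kappa<1.561$. As $d\to\infty$:*

1. *The infimum of $\operatorname{Var}\lambda_i$ over blind rules is $(\kappa+o(1))\sigma_i^2/d$, and the batch-then-rolling rule attains this.*
2. *The periodic rule has variance $(\pi^2/6+o(1))\sigma_i^2/d$.*
3. *The rolling rule has variance at least $1.68\,\sigma_i^2/d$ for large $d$.*

Since $\pi^2/6<1.645$, longer withholding can increase the variance: the rolling rule releases no reward earlier than the periodic rule, yet does worse. Intuitively, it lets the first few rewards enter a small pool alone, where they gain too much influence.

## 4 Selective Withholding

We now allow every rule of Definition 2.1.

### 4.1 A Limit for All Rules

**Theorem 4.1.** *For every miner $i$ and every $x>0$,*
$$\liminf_{d\to\infty}\ \inf_{\text{rules}}\ \Pr\big[|\lambda_i-a_i|>x/d\big]\ge e^{-2x}.$$

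By Lemma 2.2, the steering that remains after block $n$ is of order $d/n$, while the remaining noise is of order $n^{-1/2}$. The rule loses control when $n$ is about $d^2$, which leaves an error of order $1/d$.

### 4.2 Pro Rata Release

The *pro rata* rule releases each miner's rewards along a straight line whenever it can:
$$R_i(n)=\operatorname{median}\{W_i(n-d),\ a_i(n-d/2),\ W_i(n)\}.$$
All three entries are nondecreasing, so this is a valid rule. A *warm-up of length $T$* uses it for $n<T$ and releases everything after block $T$.

**Theorem 4.2.** *Let $m\ge2$, $w>0$ and $\varepsilon,\delta\in(0,1]$ be arbitrary, and let*
$$d\ge\frac{18\ln(4m/\delta)}{\alpha\varepsilon}.$$
*Use a warm-up of length $\lceil d/\varepsilon\rceil$ and withhold nothing afterwards. Then with probability at least $1-\delta$, every miner satisfies $|\lambda_i-a_i|\le\varepsilon a_i$.*

### 4.3 The Ahead-Waits Rule

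**Definition 4.3 (Ahead-Waits).** Fix $K>0$ and start with a warm-up of length $T=\lfloor d^2/K\rfloor$. If miner $i$ wins a block $j>T$, hold her reward for $d$ blocks when $Z_{j-1,i}>a_i$. Otherwise release it at once.

Let $\mathcal S=\{y\in\mathbb R^m:\sum_iy_i=0\}$. Let $\Lambda$ be the probability measure on $\mathcal S$ with density proportional to $e^{-|y|_1}$.

**Theorem 4.4.** *Fix $\theta>0$ and horizons $n=n_d\in[\theta d^2,\infty]$. Under the ahead-waits rule, every bounded Lipschitz function $g$ satisfies*
$$\lim_{K\to\infty}\limsup_{d\to\infty}\Big|\mathbb E\,g\big(d(\lambda_n-a)\big)-\int g\,d\Lambda\Big|=0.$$

Under $\Lambda$, the norm $|y|_1$ has the $\operatorname{Gamma}(m-1,1)$ distribution, since balls in $\mathcal S$ have volume proportional to $r^{m-1}$. For two miners this gives $\Lambda(|y_1|>x)=e^{-2x}$, which matches Theorem 4.1 for every $x$.

**Corollary 4.5.** *Fix $\delta\in(0,1)$ and let $\varepsilon\to0$.*

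1. *With two miners, the least lock-up with which some rule is $(\varepsilon,\delta)$-fair for miner $i$ is*
$$(1+o(1))\,\frac{\ln(1/\delta)}{2a_i\varepsilon}.$$
*This remains true if exact expectational fairness is also required.*
2. *With $m$ miners, consider the least lock-up for which all miners satisfy $|\lambda_i-a_i|\le\varepsilon a_i$ simultaneously with probability at least $1-\delta$. It lies between $(1-o(1))\frac{\ln(1/\delta)}{2\alpha\varepsilon}$ and $(1+o(1))\frac{\gamma}{2\alpha\varepsilon}$, where $\gamma$ is the upper $\delta$-quantile of $\operatorname{Gamma}(m-1,1)$.*

For fixed $m$, we have $\gamma/\ln(1/\delta)\to1$ as $\delta\to0$.

## 5 Discussion

### 5.1 Small Block Rewards

When $w$ is tiny, the game starts late in the sense of Section 4.1. This regime also has an exact answer. For a standard Brownian motion $B$, put
$$\Psi_K(x)=\Pr\Big[\max_{s\le K}(\sigma_iB_s-\sigma_i^2s)>x\Big].$$

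**Proposition 5.1.** *Suppose that there are two miners, and that $d\to\infty$ and $w\to0$ with $d^2w\to K\in(0,\infty)$. For $x>0$, the infimum over rules of $\Pr[|\lambda_i-a_i|>x/d]$ tends to $\Psi_K(x)$. The ahead-waits rule without warm-up attains this limit.*

### 5.2 Practicality

**Size of the gain.** The experiments of [1] use $a_i=0.2$ and $\varepsilon=\delta=0.1$. The leading term in Corollary 4.5 is then about 58 blocks. A normal approximation based on Theorem 3.2 suggests about 1,800 blocks for the periodic rule. These figures evaluate asymptotic formulas and are not guarantees. We ran no experiments.

**Comparison with Proof-of-Work.** In [1], Proof-of-Work ranks as the fairest protocol. After $\theta d^2$ blocks, its scaled error $d(\lambda_{n,i}-a_i)$ is asymptotically normal with variance $\sigma_i^2/\theta$. The law in Theorem 4.4 does not depend on $\theta$. For small $\theta$, PoS with selective withholding is therefore the more concentrated of the two.

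**Limitations.** Selective rules use identities and initial shares, so Assumption 4 matters. We make no claim about miners who move stake between accounts. The constant $\kappa$ concerns variance only, and for $m>2$ the constant in Corollary 4.5 is sharp only as $\delta\to0$.

## 6 Related Work

**Incentive and Fairness.** The closest work is [1], which supplies the model, the fairness notions and the periodic rule. Fanti et al. [2] minimize the variance of shares over the *sizes* of rewards. Roşu and Saleh [3] and Tang [4] study the stability of shares when rewards take effect at once. Naderi et al. [5] drive the variance to zero by paying non-proposers. We keep sizes and recipients fixed and optimize timing.

**Urns with Delay.** Delayed responses are classical in urn designs for clinical trials [6, 7], where the delay distribution is given. Urns with bounded lags also appear in [8]. We know of no work that optimizes the delays. Representing an urn by a random recursive forest is standard. The function $q$ is the adjoint function of the linear sieve [9].

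**Stochastic Control.** The one-dimensional problem that appears in our limit is the bang-bang problem of Beneš [10], and Ikeda and Watanabe [11] solved it by comparison. Our lower bound uses a discrete form of that idea. Favoring the side that is behind recalls Efron's biased coin [12]. The stability estimate for monotone drifts is standard [13]. The new step is to show that a delay constraint becomes a constant bound on the drift in the clock $-d^2/t_n$.

## 7 Conclusion

For passive miners and a fixed block reward, blind withholding needs a lock-up of order $\varepsilon^{-2}$, and the periodic rule of [1] has nearly the least variance among blind rules. Looking at who has been winning reduces the lock-up to order $\varepsilon^{-1}$, with leading term $\ln(1/\delta)/(2a\varepsilon)$ for two miners. It remains open how much of this gain survives when miners can move stake between accounts.

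## References

[1] Y. Huang, J. Tang, Q. Cong, A. Lim, J. Xu. Do the rich get richer? Fairness analysis for blockchain incentives. *SIGMOD*, 2021. arXiv:2103.14713.

[2] G. Fanti, L. Kogan, S. Oh, K. Ruan, P. Viswanath, G. Wang. Compounding of wealth in proof-of-stake cryptocurrencies. *Financial Cryptography*, 2019.

[3] I. Roşu, F. Saleh. Evolution of shares in a proof-of-stake cryptocurrency. *Management Science* 67, 2021.

[4] W. Tang. Stability of shares in the proof of stake protocol: concentration and phase transitions. arXiv:2206.02227.

[5] Z. Naderi, S. P. Shariatpanahi, B. Bahrak. A novel approach to alleviate wealth compounding in proof-of-stake cryptocurrencies. arXiv:2207.11714.

[6] Z. D. Bai, F. Hu, W. F. Rosenberger. Asymptotic properties of adaptive designs for clinical trials with delayed response. *Ann. Statist.* 30, 2002.

[7] F. Hu, L.-X. Zhang. Asymptotic normality of urn models for clinical trials with delayed response. *Bernoulli* 10, 2004.

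[8] *Pólya Grammars*, Appendix A. arXiv:2612.31121.

[9] H. Iwaniec. Rosser's sieve. *Acta Arith.* 36, 1980.

[10] V. E. Beneš. Girsanov functionals and optimal bang-bang laws for final value stochastic control. *Stochastic Process. Appl.* 2, 1974.

[11] N. Ikeda, S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.* 14, 1977.

[12] B. Efron. Forcing a sequential experiment to be balanced. *Biometrika* 58, 1971.

[13] E. Cépa. Problème de Skorohod multivoque. *Ann. Probab.* 26, 1998.

[14] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[15] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[16] A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39, 1981.

[17] A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* 26, 2015.

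## Appendix A: Missing Proofs

Let $\mathcal F_n$ contain the first $n$ winners and the rule's private randomness. Besides textbook stochastic calculus, we use four results.

- **Freedman's inequality [14].** A martingale started at $0$, with increments bounded by $b$ and total predictable variance at most $v$, satisfies $\Pr[\sup_n|M_n|\ge x]\le2\exp(-x^2/(2v+2bx/3))$.
- **Martingale central limit theorem [15, Theorem 7.1.4].** Martingales started at $0$, with uniformly vanishing jumps and predictable covariations tending in probability to $s\Gamma$, converge in law to Brownian motion with covariance $\Gamma$. Likewise, terminal values are asymptotically normal if the jumps vanish uniformly and the total predictable variance tends in probability to a constant.
- **Strong solutions [16].** An equation with bounded measurable drift and additive nondegenerate Brownian noise has a unique strong solution.
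- **Doob's theorem [17].** A Markov chain with mutually equivalent transition laws and an invariant probability measure converges to that measure in total variation from every state.

**Proof of Lemma 2.2.** The identity $t_nZ_n=(t_n-|Q(n)|_1)p_n+Q(n)$ gives $p_n-Z_n=u_n/t_n$. Substituting into $Z_{n+1}-Z_n=(X_{n+1}-Z_n)/t_{n+1}$ gives (1). Moreover,
$$u_{n,i}=p_{n,i}\sum_{l\ne i}Q_l(n)-(1-p_{n,i})Q_i(n),\tag{2}$$
and $|Q(n)|_1\le d$. The remaining claims follow from $\sum_{n\ge k}1/(t_nt_{n+1})=1/t_k$. ∎

### A.1 Blind Rules

In this subsection we fix a miner, work with her coordinate, and drop her index. Put $C_n=N+\sum_{j\le n}c_{j,n}\ge t_n-d$.

The game can be generated as follows. Independently for each $n$, block $n+1$ picks a *parent*: block $j$ with probability $c_{j,n}/C_n$, or the genesis with probability $N/C_n$. A child of the genesis gets a fresh winner drawn from the initial shares. Every other block inherits its parent's winner. Hence $\mathbb EX_j=a$ for all $j$, and $\mathbb E\lambda=a$.

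For a horizon $n$, start at each block $j\le n$ with probability $1/t_n$, or at the genesis with probability $N/t_n$. Follow the parents, and let the *lineage* $L$ be the set of blocks visited. Two independently started lineages move independently until they meet. They carry the same winner if they meet, and independent winners otherwise. So, for an independent copy $L'$,
$$\operatorname{Var}Z_n=\sigma^2\Pr[L\cap L'\ne\emptyset].\tag{3}$$

Consider the step on which the lineage first enters $\{\text{genesis},1,\dots,k\}$, counting the start as a step.

- **(a)** If this step is the start, or is made from a block after $k+d$, it lands on $k$ with probability exactly $1/t_k$.
- **(b)** The set always has weight at least $C_k$. So for $k>d$, whatever the earlier path, the step lands on any given block with probability at most $1/(t_k-d)$, and on the genesis with probability at most $N/(t_k-d)$.

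Let $h^n_j=\Pr[j\in L]$. Pass to a subsequence of horizons along which $h_j^n\to h_j$ for every $j$. By (b), the convergence holds in $\ell^2$. By (a) and (b),
$$t_kh_k+\sum_{j=k+1}^{k+d}h_j\ge1\quad(k\ge1),\qquad h_k\le\frac1{t_k-d}\quad(k>d).\tag{4}$$

**Proof of Theorem 3.1.** Expectational fairness was shown above. The upper bound follows from Theorem 3.2(2), proved independently below, and Chebyshev's inequality.

For the lower bound, iterate
$$X_j-a=\xi_j+\sum_{l<j}\frac{c_{l,j-1}}{C_{j-1}}(X_l-a).$$
This gives $Z_n-a=\sum_jh_j^n\xi_j$, and hence $\lambda-a=\sum_jh_j\xi_j$. It also expands $p_n-a$ in the $\xi_j$, with deterministic coefficients that are at most $1/(t_j-d)$ for $j>d$, by (b).

Fix an integer $J\ge8/\min(a,1-a)$ and put $k=Jd$. Let $d\to\infty$ along arbitrary blind rules, and condition on arbitrary histories $\mathcal F_k$. The conditional variances of $\lambda$ and of each $p_n$ are at most $\sum_{j>k}(j-d)^{-2}\le1/d$. By Lemma 2.2, the conditional means $\bar\lambda$ and $\bar p_n$, for $n\ge k$, satisfy
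$$|\bar\lambda-Z_k|\le1/J,\qquad|\bar p_n-Z_k|\le2/J.$$

If $|Z_k-a|>2/J$, then $|\lambda-a|\ge1/(2J)$ with probability $1-o(1)$.

Otherwise $|\bar p_n-a|\le4/J$, so $\bar p_n(1-\bar p_n)\ge\sigma^2/4$. The martingale sum $\sqrt d\,(\lambda-\bar\lambda)=\sqrt d\sum_{j>k}h_j\xi_j$ has increments $O(d^{-1/2})$. Its predictable variance differs by $o(1)$ in $L^1$ from the number
$$v=d\sum_{j>k}h_j^2\,\bar p_{j-1}(1-\bar p_{j-1})\le1.$$
By (4), $h_j\ge1/(2t_j)$ for $j>k$, so $v\ge\sigma^2/(17J)$ for large $d$. The central limit theorem applies along any subsequence on which $v$ converges.

In both cases, $\Pr[|\lambda-a|\le x/\sqrt d\,]\le Cx+o(1)$ for fixed $x$, uniformly over blind rules, where $C$ depends only on $a$. Taking $d=\lfloor c/\varepsilon^2\rfloor$ with $Ca\sqrt c<1-\delta$ rules out $(\varepsilon,\delta)$-fairness for small $\varepsilon$. ∎

**Proof of Theorem 3.2.**

*Step 1: an exact solution.* Define
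$$E(z)=\exp\Big(-\sum_{r=1}^d\frac{1-z^r}{r}\Big),\qquad h_k^*=\int_0^1z^{t_k-1}E(z)\,dz\le\frac1{t_k}.$$
Integrating the derivative of $z^{t_k}E(z)$ over $[0,1]$ gives
$$t_kh_k^*+\sum_{j=k+1}^{k+d}h_j^*=1.\tag{5}$$
Since $h_k^*$ decreases, (5) shows that $t_kh_k^*$ increases. The substitution $z=e^{-x/d}$ and dominated convergence give $d\,h^*_{\lfloor sd\rfloor}\to q(s)$. Hence, for each $s_0>0$,
$$d\sum_{j>s_0d}(h_j^*)^2\to\int_{s_0}^\infty q^2.\tag{6}$$

*Step 2: duality.* We claim that (4) implies, for $k\ge d+1$,
$$\sum_{j>k}h_j^2\ge\sum_{j>k}(h_j^*)^2.\tag{7}$$
Define $\mu_j$ for $j>k$ recursively by
$$t_j\mu_j+\sum_{l=l_0}^{j-1}\mu_l=h_j^*,\qquad l_0=\max(k+1,j-d).$$
If the earlier $\mu_l$ are nonnegative, then $\mu_l\le h_l^*/t_l\le t_jh_j^*/t_l^2$. Therefore
$$\sum_{l=l_0}^{j-1}\mu_l\le h_j^*\,\frac{t_j\,(j-l_0)}{(t_{l_0}-1)(t_j-1)}\le h_j^*,$$
because $j-l_0\le d$, $t_{l_0}-1\ge d+1$ and $t_j/(t_j-1)\le(d+1)/d$. By induction, all $\mu_j$ are nonnegative. Now (4) and (5) give
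$$\sum_{j>k}h_jh_j^*=\sum_{l>k}\mu_l\Big(t_lh_l+\sum_{j=l+1}^{l+d}h_j\Big)\ge\sum_{l>k}\mu_l=\sum_{j>k}(h_j^*)^2.$$
The Cauchy–Schwarz inequality yields (7).

*Step 3: the lower bound.* Fix $\eta>0$ and put $k=\lceil(1+\eta)d\rceil$. Let $\Phi\subseteq L$ consist of the blocks of $L$ after $k$, together with the first block visited in $[1,k]$, if there is one. By (b),
$$\sum_{j\le k}\Pr[j\in\Phi]\ge1-\frac N{\eta d}.$$
For $l<j$, the event $l,j\in\Phi$ requires $j>k$. By (b), its probability is at most $(j-d)^{-1}(\max(l,k)-d)^{-1}$. The squares of these bounds sum to $O_\eta(d^{-2})$. Bonferroni's inequality gives
$$\Pr[L\cap L'\ne\emptyset]\ge\sum_j\Pr[j\in\Phi]^2-O_\eta(d^{-2}).$$
Apply Cauchy–Schwarz to the terms $j\le k$, let the horizon tend to infinity, and use (3), (6) and (7). Uniformly over blind rules,
$$\frac{d\operatorname{Var}\lambda}{\sigma^2}\ge\frac1{1+\eta}+\int_{1+\eta}^\infty q^2-o(1).$$
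Letting $\eta\to0$ gives the lower bound $\kappa$.

*Step 4: the three rules.* Under batch-then-rolling, let $k>d$. A lineage that visits $(k,k+d]$ does so only once and then skips $k$. So the first inequality in (4) is an equality. Comparison with (5) gives
$$\sup_{k>d}|h_k-h_k^*|\le\frac d{t_{d+1}}\sup_{k>d}|h_k-h_k^*|,$$
and thus $h_k=h_k^*$ for $k>d$. The first $d$ blocks are symmetric and a lineage visits at most one of them, so $h_j\le1/d$ for $j\le d$. By (3), the union bound and (6),
$$\operatorname{Var}\lambda\le\sigma^2\sum_jh_j^2\le(\kappa+o(1))\frac{\sigma^2}d.$$
This proves (1).

Under the periodic rule with period $P=d+1$, the sequence $(Z_{lP})_l$ is a martingale. Its $l$-th increment has variance $P(\sigma^2-\operatorname{Var}Z_{(l-1)P})/(N+lP)^2$. All the variances $\operatorname{Var}Z_{lP}$ are $O(1/d)$, so summing over $l$ proves (2).

Under the rolling rule, equality holds in the first part of (4) for all $k$. So $h_k=h_k^*$ for $k>d$ as above, and for $k\le d$ by backward recursion. The active rewards always form an initial segment, so $\Pr[l,j\in L]\le1/(t_lt_j)$ for $l<j$. Apply Bonferroni's inequality to $L\cap(\eta d,\infty)$, use (6), and let $\eta\to0$. This gives
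$$\liminf_{d\to\infty}\frac{d\operatorname{Var}\lambda}{\sigma^2}\ge\int_0^\infty q^2.$$

*Step 5: the constants.* The limit of (5) is
$$sq(s)+\int_s^{s+1}q=1.\tag{8}$$
Since $\operatorname{Ein}(x)<x$ for $x>0$, we have $q(s)>1/(s+1)$, and so $\kappa>3/2$. Inserting this bound in (8) and using $\ln\frac{s+2}{s+1}\ge\frac1{s+3/2}$ gives
$$q(s)\le\frac1{3s}+\frac2{3(s+3/2)}.$$
Hence $\kappa\le1+\frac19+\frac8{45}+\frac8{27}\ln\frac52<1.561$.

As $s\to0$ we have $sq(s)\to0$, so (8) gives $\int_0^1q=1$. Thus $\int_0^\infty q^2=\kappa+\operatorname{Var}q(U)$, where $U$ is uniform on $(0,1)$. Differentiating (8) gives
$$q'(s)=-\frac{q(s+1)}s\le-\frac1{s(s+2)}=\frac{d}{ds}\Big(\frac12\ln\frac{s+2}s\Big).$$
The standard deviation of $\ln U$ is $1$, and that of $\ln(U+2)$ is at most $1/(2\sqrt{12})$. Therefore
$$\operatorname{Var}q(U)\ge\operatorname{Var}\Big(\frac12\ln\frac{U+2}U\Big)\ge\frac14\Big(1-\frac1{2\sqrt{12}}\Big)^2>0.18.$$
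This proves (3). ∎

### A.2 The Warm-Up

Put $D(n)=W(n)-na$, and let
$$G=\{|D_i(n)|\le a_id/2\ \text{ for all $i$ and all $n\le T$}\}.$$
As long as these inequalities hold, the pro rata rule gives $R(n)=(n-d/2)^+a$, and hence $p_n=a$. We may therefore couple the warm-up with independent draws from $a$ so that the two agree until an inequality first fails. In particular, $\Pr[G]$ and the law of $D(T)$ on $G$ can be computed for independent draws.

**Proof of Theorem 4.2.** Here $d/\varepsilon\le T\le2d/\varepsilon$. Freedman's inequality gives
$$\Pr[G^c]\le\sum_i2\exp\Big(-\frac{a_id^2}{8(T+d/6)}\Big)\le2me^{-\alpha\varepsilon d/18}.$$
On $G$ we have $|Z_{T,i}-a_i|\le a_id/(2T)\le\varepsilon a_i/2$.

After block $T$, the share $Z_{n,i}$ is a martingale with increments at most $1/T$. Stop it when it has moved by $\varepsilon a_i/2$. Until then it is at most $2a_i$, so its total predictable variance is at most $2a_i/T$. By Freedman's inequality, it moves that far with probability at most
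$$2e^{-\varepsilon^2a_iT/18}\le2e^{-\alpha\varepsilon d/18}.$$
The total failure probability is at most $4me^{-\alpha\varepsilon d/18}\le\delta$. ∎

### A.3 The Late Game

Let $d\to\infty$, and let $T$, and possibly $w$, depend on $d$ so that $d^2/t_T\to K\in(0,\infty)$. Condition on an arbitrary history $\mathcal F_T$ for each $d$. For $n\ge T$, define
$$y_n=d(Z_n-a),\qquad s_n=K(1-t_T/t_n),\qquad\Delta_n=s_{n+1}-s_n=O(d^{-2}).$$
Let $y(s)=y_n$ on $[s_n,s_{n+1})$, and let $y(K)=d(\lambda-a)$. Equation (1) becomes
$$y_{n+1}-y_n=\omega_d\,\frac{u_n}d\,\Delta_n+\frac{d\,\xi_{n+1}}{t_{n+1}},\qquad\omega_d=\frac{d^2}{Kt_T}\to1.\tag{9}$$
By Lemma 2.2 and the $L^2$ maximal inequality, under every rule,
$$\mathbb E\sup_{n\ge T}\big(|Z_n-Z_T|_1+|p_n-Z_T|_1\big)\to0.\tag{10}$$

**Proof of Theorem 4.1.** Work in coordinate $i$ and drop the index. Fix $K$ and take $T=\lfloor d^2/K\rfloor$. We show that, along any sequence of rules and histories,
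$$\liminf_{d\to\infty}\Pr[|y(K)|>x]\ge\Psi_K(x).\tag{11}$$
Passing to a subsequence, assume that $Z_T$ converges. If its limit is not $a$, the probability tends to $1$ by (10). So assume that $Z_T\to a$.

Let $\nu_n$ be the number of the miner's wins among blocks $n-d+1,\dots,n$. By (2),
$$|u_n|\le\max\{(1-p_n)\nu_n,\ p_n(d-\nu_n)\}.$$
For $n\ge T+d$,
$$\mathbb E|\nu_n/d-a|\le d^{-1/2}+\mathbb E\sup_{j\ge T}|p_j-a|\to0.$$
The first $d$ steps occupy clock time $O(1/d)$. Consequently,
$$\mathbb E\sum_{n\ge T}\big(\omega_d|u_n|/d-\sigma^2\big)^+\Delta_n\to0.$$

Let $\zeta_n=\pm1$ be the sign of $y_n$, taking $+1$ at zero. Let $\widetilde M$ be the martingale with increments $\zeta_nd\,\xi_{n+1}/t_{n+1}$, run in the clock $s$. Since $|y_{n+1}|\ge\zeta_ny_{n+1}$, we can sum (9) from any index $k\ge T$ to obtain
$$|y(K)|\ge\sup_{k\ge T}\Big[\widetilde M(K)-\widetilde M(s_k)-\sigma^2(K-s_k)\Big]-o_{\Pr}(1).$$
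The jumps of $\widetilde M$ are $O(1/d)$, and by (10) its predictable variance tends to $\sigma^2s$. So $\widetilde M$ converges in law to $\sigma B$. By time reversal, the supremum converges in law to $\max_{s\le K}(\sigma B_s-\sigma^2s)$. This proves (11).

Since the histories were arbitrary, (11) also holds unconditionally. Finally, $\Psi_K(x)\to e^{-2x}$ as $K\to\infty$, by the law of the maximum of a Brownian motion with negative drift. ∎

### A.4 The Limiting Diffusion

Let $\Gamma=\operatorname{diag}(a)-aa^{\mathsf T}$ and $\chi(y)=(\mathbf 1\{y_i>0\})_i$. Equip $\mathcal S$ with the inner product $\langle y,z\rangle=\sum_iy_iz_i/a_i$ and its norm $\|\cdot\|$. For $z\in\mathcal S$ and $v\in\mathbb R^m$, we have $\langle z,\Gamma v\rangle=z\cdot v$. This has two consequences:

- A Brownian motion $\mathbf B$ with covariance $\Gamma$ is a standard Brownian motion on $\mathcal S$.
- The vector $\Gamma\chi(y)$ is a subgradient of the convex function $V(y)=\sum_iy_i^+=|y|_1/2$.

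Let $Y$ be the strong solution of
$$dY=-\Gamma\chi(Y)\,ds+d\mathbf B.\tag{12}$$

**Lemma A.1.** *In the setting of Section A.3, suppose that nothing is pending after block $T$, that the ahead-waits rule is used afterwards, and that $y_T\to y^0$. Then $y(\cdot)$ converges in law on $[0,K]$ to $Y$ started at $y^0$.*

**Proof.** Let $H_j=X_j\cdot\chi(y_{j-1})$ indicate that reward $j>T$ is held. Then $u_n=\sum_jH_j(p_n-X_j)$, where the sum runs over $\max(T,n-d)<j\le n$. Uniformly in $k$,
$$\sum_{n=T}^{k-1}\frac{u_n}d\Delta_n=\sum_{j=T+1}^{k}H_j(a-X_j)\Delta_{j-1}+o_{\Pr}(1).$$
To see this, replace $p_n$ by $a$ using (10), and exchange the order of summation. Then use
$$\frac1d\sum_{n=j}^{j+d-1}\Delta_n=(1+O(1/d))\Delta_{j-1}.$$
The last $d$ indices $j$ contribute only $O(1/d)$.

Next,
$$\mathbb E[H_j(a-X_j)\mid\mathcal F_{j-1}]=-\Gamma\chi(y_{j-1})+O(|p_{j-1}-a|_1).$$
Replacing each term by its conditional mean costs a martingale of variance $O(\sum_n\Delta_n^2)\to0$. So by (9), the path
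$$f(s)=y(s)+\int_0^s\Gamma\chi(y(r))\,dr$$
equals $y_T$, plus the martingale part of (9), plus a uniform $o_{\Pr}(1)$. By (10) and the central limit theorem, $f$ converges in law to $y^0+\mathbf B$.

It remains to show that $y$ depends continuously on $f$. Let $(\tilde y,\tilde f)$ be another pair of paths related in the same way, and put $z=(y-f)-(\tilde y-\tilde f)$. Since $(y-\tilde y)\cdot(\chi(y)-\chi(\tilde y))\ge0$,
$$\tfrac12\tfrac d{ds}\|z\|^2=-z\cdot(\chi(y)-\chi(\tilde y))\le|f-\tilde f|_1.$$
As $z(0)=0$, the map $f\mapsto y$ is uniformly continuous in the supremum norm on its domain. That domain contains almost every path of $y^0+\mathbf B$, so the lemma follows. ∎

**Lemma A.2.** *For every bounded Lipschitz $g$ and every $r>0$,*
$$\lim_{K\to\infty}\ \sup_{\|y\|\le r\sqrt K,\ s\ge K/2}\Big|\mathbb E_y\,g(Y_s)-\int g\,d\Lambda\Big|=0.$$

**Proof.** We first check that $\Lambda$ is invariant. The smooth convex function $V_\eta(y)=\eta\sum_i\ln(1+e^{y_i/\eta})$ satisfies $0\le V_\eta-V\le m\eta$. The diffusion $Y^\eta$ with drift $-\nabla V_\eta$ has invariant density proportional to $e^{-2V_\eta}$. If $Y$ and $Y^\eta$ have the same start and the same noise, convexity gives
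$$\tfrac12\tfrac d{ds}\|Y-Y^\eta\|^2\le V(Y^\eta)-V(Y)+V_\eta(Y)-V_\eta(Y^\eta)\le m\eta.$$
Letting $\eta\to0$ shows that the density proportional to $e^{-2V}=e^{-|y|_1}$ is invariant for $Y$.

By Girsanov's theorem, the transition laws of $Y$ are equivalent to Lebesgue measure on $\mathcal S$. Doob's theorem then gives convergence to $\Lambda$ from every point. The drift is monotone, so the distance between two solutions with the same noise never increases. Hence $y\mapsto\mathbb E_yg(Y_s)$ is Lipschitz uniformly in $s$, and the convergence is uniform on compact sets.

Finally, let $\varphi(y)=\sqrt{1+\|y\|^2}$. The generator applied to $\varphi$ is at most $\big(\frac{m-1}2-V(y)\big)/\varphi(y)$. This is below a negative constant outside a fixed ball. So the expected time to reach that ball is $O(\varphi(y))$. From $\|y\|\le r\sqrt K$, the ball is reached before time $K/4$ with probability tending to $1$. The strong Markov property completes the proof. ∎

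**Proof of Theorem 4.4.** Kolmogorov's inequality gives $\Pr[G^c]\le\sum_i4/(a_iK)$. On $G$, the vector $y_T=dD(T)/t_T$ is bounded for fixed $K$. Moreover,
$$\mathbb E\big[|y_T|_2^2\,\mathbf 1_G\big]\le\frac{d^2T}{t_T^2}\le K+o(1).$$
Put $s_\infty=K$. We have $s_n\ge K-1/\theta-o(1)$ and $d(\lambda_n-a)=(1+o(1))\,y(s_n)$.

Apply Lemma A.1 along subsequences on which $y_T$ and $s_n$ converge. It shows that, uniformly over histories in $G$,
$$\mathbb E\big[g(d(\lambda_n-a))\mid\mathcal F_T\big]-\mathbb E_{y_T}\,g(Y_{s_n})\to0.$$
By Chebyshev's inequality, $G$ holds and $\|y_T\|\le r\sqrt K$ except with probability $O(1/K+1/r^2)$. Now use Lemma A.2, letting first $K$ and then $r$ tend to infinity. ∎

**Proof of Corollary 4.5.** Fix $\eta\in(0,1)$.

For the lower bounds, put $x=(1-\eta)\ln(1/\delta)/2$ and $d=\lfloor x/(a_i\varepsilon)\rfloor$. By Theorem 4.1, every rule with lock-up $d$ fails miner $i$ with probability at least $\delta^{1-\eta}-o(1)>\delta$. For part (2), apply this to the smallest miner.

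For the upper bounds, note that $|y_i|\le|y|_1/2$ on $\mathcal S$, and that $\gamma=\ln(1/\delta)$ when $m=2$. Take $d=\lceil(1+\eta)\gamma/(2a_i\varepsilon)\rceil$, with $\alpha$ in place of $a_i$ for part (2). Failure then implies $d\,|\lambda-a|_1>(1+\eta)\gamma$, and the corresponding set has $\Lambda$-measure below $\delta$. By Theorem 4.4, for all large $K$ the failure probability is eventually at most some $\delta'<\delta$ that does not depend on $K$.

It remains to remove the bias $\beta=\mathbb E\lambda_1-a_1$ when $m=2$. Theorem 4.4 gives $\lim_K\limsup_d|\beta|=0$. Consider the rule that always holds miner 1's rewards and never holds miner 2's. It has $u_{n,1}\le0$ for all $n$ and $\mathbb Eu_{1,1}=-\sigma_1^2$. By (1), its bias is at most $-\sigma_1^2/(t_1t_2)$. The opposite rule has bias at least $\sigma_1^2/(t_1t_2)$.

So the bias is cancelled exactly by switching at the start to one of these two rules, with a suitable probability of at most $|\beta|t_1t_2/\sigma_1^2$. For large $K$, this probability is eventually below $\delta-\delta'$. ∎

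**Proof of Proposition 5.1.** Section A.3 applies with $T=0$, and (11) gives the lower bound. By Lemma A.1, the ahead-waits rule converges to (12) started at $0$. For two miners, coordinate $i$ of (12) reads
$$dY_i=-\sigma_i^2\operatorname{sgn}(Y_i)\,ds+\sigma_i\,dB.$$
By Tanaka's formula and Skorokhod's reflection lemma, $|Y_i|$ is a reflected Brownian motion with drift $-\sigma_i^2$ and variance parameter $\sigma_i^2$, started at $0$. Its value at time $K$ has the law of $\max_{s\le K}(\sigma_iB_s-\sigma_i^2s)$. ∎
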